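\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\EE}{\mathbb E}

\title{\textbf{The reliability function of weakly damped multilevel\\ amplitude-damping channels near capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability function of a channel is the best exponent with which the decoding error can decay at a given rate. For a quantum channel, a converse must cover codewords that are entangled across all uses. We determine the unassisted reliability function of the $d$-level amplitude-damping channel exactly, for every $d\geq3$, all sufficiently small damping probabilities, and all rates $R$ in an interval below the capacity $C$. It is the maximum of a function of one real variable that solves an explicit fixed-point equation, and superpositions of Dicke states attain it. Product codewords attain the capacity of these channels, but the reliability function requires entanglement among unboundedly many uses. For each fixed $m$, codewords entangled only within groups of at most $m$ uses lose at least a constant multiple of $(C-R)^3$ near capacity. The converse rests on two spectral bounds for arbitrary inputs of fixed excitation number. One follows from triangular Schatten-norm compression. The other combines a reverse compression inequality at orders slightly below two with a log-determinant inequality.
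\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Let $P_{\mathrm e}^\star(n,R)$ be the least average error probability of a code that sends at least $e^{nR}$ classical messages through $n$ uses of a quantum channel. Codewords and decoding measurements are arbitrary, and there is no feedback or shared entanglement. The reliability function is
\begin{align}
 E(R)=\lim_{n\to\infty}-\frac1n\ln P_{\mathrm e}^\star(n,R),
 \label{eq:E}
\end{align}
when this limit exists. For classical--quantum channels it is known above the critical rate, where Dalai's sphere-packing bound~\cite{Dal13} meets the random-coding bound~\cite{LY25,Ren25,CL25}. That converse does not cover entangled codewords.

We study the $d$-level amplitude-damping channel $\cA_{d,\gamma}$~\cite{Ouy14a}. Its Stinespring isometry is
\begin{align}
 \ket0\mapsto\ket{00},\qquad
 \ket l\mapsto\sqrt\eta\,\ket{l0}+\sqrt\gamma\,\ket{0l}
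 \quad(1\leq l<d),\qquad \eta=1-\gamma,
 \label{eq:isometry}
\end{align}
where the second factor is the environment. For $d=3$ it describes a lossy line carrying either the vacuum or one polarized photon, or spontaneous emission from two excited levels.

Recent work shows that product codewords are optimal for amplitude damping in several respects. Tang, Zhu, Bai, and Wang~\cite{TZBW26} proved that they attain the capacity; see also~\cite{Wu26}. Fang~\cite{Fan26} proved that they attain the strong-converse exponent for $d=2$, at any temperature. Song and Fang~\cite{SF26} proved that they attain the second-order rate of every channel covariant under diagonal unitaries. For depolarizing and unital qubit channels, Song, Wang, Tomamichel, and Fang~\cite{SWTF26} compared the whole output spectrum with that of a product input. In the other direction, Cheng and Berta~\cite{CB26} found that the \emph{entanglement-assisted} random-coding exponent of qubit amplitude damping is superadditive.

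Here we compute $E(R)$ near capacity for $d\geq3$ and weak damping, and find that product codewords do not attain it. Let $h$ be the binary entropy in nats and put $g(a)=h(a)+a\ln(d-1)$. For $z=(q,b,r)$ we always write $a=q-b$. On the set $\cZ=\{z:0\leq r\leq\min(a,b),\ q\leq1\}$ define
\begin{align}
 \Sigma(z)&=(1-a-r)\,h\Big(\frac{b-r}{1-a-r}\Big)+(1-b-r)\,h\Big(\frac{a-r}{1-b-r}\Big),\\
 I(z)&=h(q)-a\ln\eta-b\ln\gamma-h(r)-\Sigma(z).
 \label{eq:I}
\end{align}
For a continuous function $w$ on $[0,1]$, set
\begin{align}
 G_w(z)&=g(a)-h(r)+\max_{b+r\leq q'\leq1}\big[w(q')-I(q',b,r)\big],
 \label{eq:G}\\
 (\cB_Rw)(q)&=\min\{I(z):z=(q,b,r)\in\cZ,\ G_w(z)\leq R\}.
 \label{eq:B}
\end{align}

\begin{theorem}[Reliability function]
\label{thm:main}
For every $d\geq3$ there is $\gamma_0>0$ with the following property. Let $0<\gamma<\gamma_0$, and let $C$ be the classical capacity of $\cA_{d,\gamma}$. There is $R_0<C$ such that, for every $R\in(R_0,C)$, the iterates of $\cB_R$ starting from the zero function converge uniformly and geometrically to a fixed point $w_R$. For these rates the limit~\eqref{eq:E} exists and
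\begin{align}
 E(R)=\max_{0\leq q\leq1}w_R(q).
 \label{eq:main}
\end{align}
\end{theorem}

Say that a state has \emph{depth at most $m$} if it is a mixture of tensor products of states on at most $m$ sites each. The partition into groups may vary from term to term. Let $E_m(R)$ be defined as in~\eqref{eq:E}, with an upper limit, for codes whose codewords have depth at most $m$. Product codes have $m=1$.

\begin{corollary}[Bounded entanglement is suboptimal]
\label{cor:depth}
Let $d\geq3$ and $0<\gamma<\gamma_0$. For every $m\geq1$ there are $c_m>0$ and $R_m<C$ such that
\begin{align}
 E_m(R)\leq E(R)-c_m(C-R)^3\qquad(R_m<R<C).
\end{align}
\end{corollary}

We know of no earlier exact evaluation of an unassisted reliability function, on an interval of rates, for a channel where entangled codewords help. The thresholds $\gamma_0$ and $R_0$ are not made explicit. The qubit case is not covered: the proof needs more than half of the output sites to be excited at capacity, and this fails for $d=2$.

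The formula has a direct meaning. If a Dicke state with $qn$ excitations is sent, the environment receives $bn$ of them and lies in the Young diagram $(n-rn,rn)$ with probability about $e^{-nI(z)}$. Our codewords superpose Dicke states with weights proportional to $e^{nw_R(q)}$. An environment state that is rare for the component $q$ may be less rare for another component $q'$, and the receiver can then accept both components with one vector. This gives the maximum in~\eqref{eq:G}.

Most of the work lies in the converse. It needs an upper bound on the large eigenvalues of every output and a lower bound on the weight of the small ones (Theorem~\ref{thm:spectral}). The first comes from Fang's triangular compression inequality~\cite{Fan26}. For the second we prove a reverse inequality (Theorem~\ref{thm:reverse}), which is a special case of Audenaert's conjecture below order two~\cite{Aud08}. A lower bound on a trace power does not locate the eigenvalues responsible for it. We therefore apply the inequality to a function whose exponent varies slowly from one to zero. The exponents outside its range are handled with log-determinants, a tool we take from~\cite{TZBW26,Fan26,SWTF26}.

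\section{Preliminaries}

Logarithms are natural, $\kl$ is the binary relative entropy, and $s=1-\alpha$ throughout. For a triangular block matrix we write
\begin{align}
 T=\begin{pmatrix}U&0\\V&W\end{pmatrix},\qquad
 P_U=U^\dagger U,\quad P_V=V^\dagger V,\quad P_W=WW^\dagger.
 \label{eq:T}
\end{align}
The index $e$ runs over $U,V,W$. After padding with zeros, the blocks may be taken square. Fang's inequality~\cite[Theorem~3]{Fan26} states that, for $p\geq2$, the Schatten norm $\|T\|_p$ is at most the $p$-norm of the $2\times2$ matrix of block $p$-norms.

\paragraph{Excitation sectors.}
Let $\Pi_k$ project onto the strings with exactly $k$ nonzero letters. Its rank is at most $e^{ng(k/n)}$, with equality up to a polynomial factor. For an input vector $\psi$, let $M(\psi)$ be the coefficient matrix of its image under $n$ copies of~\eqref{eq:isometry}, with rows indexed by the output. If $\psi=\Pi_k\psi$ is a unit vector, put
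\begin{align}
 M_j(\psi)=M(\psi)\Pi_j=\Pi_{k-j}M(\psi)\Pi_j,\qquad
 \omega_j(\psi)=M_j(\psi)^\dagger M_j(\psi).
\end{align}
Then $\Tr\omega_j(\psi)=\binom kj\eta^{k-j}\gamma^j$. Write $\psi=\sqrt{1-x}\,\ket0\psi_0+\sum_{l\geq1}\sqrt{x_l}\,\ket l\psi_l$, with unit vectors $\psi_l$ and $\sum_lx_l=x$. Then $M_j(\psi)$ has the form~\eqref{eq:T}, with
\begin{align}
 P_U=\eta\sum_lx_l\,\omega_j(\psi_l),\quad
 P_V=(1-x)\,\omega_j(\psi_0),\quad
 P_W=\gamma\sum_lx_lM_{j-1}(\psi_l)M_{j-1}(\psi_l)^\dagger.
 \label{eq:recursion}
\end{align}

\paragraph{Scalar triangular matrices.}
For $t=(t_U,t_V,t_W)$, let $\mathsf t$ be the triangular matrix with entries $\sqrt{t_e}$. Its squared singular values $\lambda_+\geq\lambda_-$ have sum $\sum_et_e$ and product $t_Ut_W$. Define
\begin{align}
 N_\alpha(t)=\lambda_+^\alpha+\lambda_-^\alpha,\qquad
 c_e(t)=\frac{t_e^{s}}\alpha\,\frac{\partial N_\alpha}{\partial t_e}\geq0.
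\end{align}
Euler's identity gives $\sum_ec_e(t)t_e^\alpha=N_\alpha(t)$. For $z$ in the interior of $\cZ$ and $\pi=(a,1-q,b)$, we have
\begin{align}
 \ln N_\alpha(t)\geq h(r)+\alpha\Big[\Sigma(z)+\sum_e\pi_e\ln t_e\Big]
 \qquad(\alpha>0).
 \label{eq:scalar}
\end{align}
To prove this, start from $\ln N_\alpha\geq h(r)+\alpha[(1-2r)\ln\lambda_++r\ln(t_Ut_W)]$ and put
\[
 \mu=\frac{(a-r,\,1-q,\,b-r)}{1-2r},\qquad
 t^z=\Big(\frac{a-r}{1-b-r},\ \frac{(1-q)^2}{(1-a-r)(1-b-r)},\ \frac{b-r}{1-a-r}\Big).
\]
Regard $\mu$ as a distribution on the three entries of $\mathsf t$, and test $\mathsf t$ on the square roots of its row and column marginals. The arithmetic--geometric mean inequality gives $\ln\lambda_+\geq\sum_e\mu_e\ln(t_e/t^z_e)$. Since $\Sigma(z)=-(1-2r)\sum_e\mu_e\ln t^z_e$, we obtain~\eqref{eq:scalar}. At $t=t^z$ the test vectors are singular vectors and $\lambda_+=1$. Hence equality holds if $t=t^z$ and $(t^z_Ut^z_W)^\alpha=r/(1-r)$. We call this order $\alpha_z$.

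\paragraph{The rate function.}
Let $r_0=r_0(q,b)\leq\frac12$ solve $r_0(1-r_0)=ab$. The derivative
\[
 \partial_rI=\ln\frac{r(1-a-r)(1-b-r)}{(1-r)(a-r)(b-r)}
\]
has the sign of $r-r_0$, because numerator minus denominator is $(1-2r)(r(1-r)-ab)$. Thus $\alpha_z>1$ for $r<r_0$, and $\alpha_z=1$ for $r=r_0$. In the latter case, minimizing over $t$ in~\eqref{eq:scalar} shows that $h(r_0)+\Sigma$ is the entropy of $\pi$. Therefore
\begin{align}
 I(q,b,r_0)=q\kl(b/q\|\gamma)\geq2(b-\gamma q)^2.
 \label{eq:binomial}
\end{align}
The zeros of $I$ are the points $z_q=(q,\gamma q,r_0(q,\gamma q))$. For $0\leq b\leq q\leq1$ and $0\leq r\leq\frac12$, put
\[
 I^-(q,b,r)=I(q,b,\min\{r,r_0(q,b)\}).
\]
Define $G^-_w$ by using $I^-$ and $b\leq q'\leq1$ in~\eqref{eq:G}, and define $\cB^-_R$ by using $G^-_w$ in~\eqref{eq:B}. Then $G_w\leq G_w^-$ and $\cB_Rw\leq\cB_R^-w$.

\paragraph{The capacity.}
A pure input with excitation probability $q$ has output entropy $h(r_0(q,\gamma q))$. This is Wootters' function~\cite{Woo98} of $c=2q\sqrt{\gamma\eta}$. Its second derivative in $c$ is $(\operatorname{artanh}u-u)/u^3>0$, where $u=\sqrt{1-c^2}$. Convexity, covariance, and additivity~\cite[Corollary~5.1]{TZBW26} give
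\[
 C=\max_q\chi(q),\qquad \chi(q)=g(\eta q)-h(r_0(q,\gamma q)).
\]
The function $\chi$ is strongly concave. Let $q_*$ be its maximizer and write $z_*=z_{q_*}=(q_*,b_*,r_*)$. Set
\[
 \lambda=\frac1{1-2r_*}\ln\frac{1-r_*}{r_*},\qquad V_*=\lambda^2\gamma\eta q_*^2.
\]
Stationarity reads $g'(\eta q_*)=2\lambda\gamma q_*$. As $\gamma\to0$ we have $q_*\to q^\circ=(d-1)/d$. Since $d\geq3$, we may take $\gamma_0$ so small that
\begin{align}
 q_*<1,\qquad \eta q_*>\tfrac12,\qquad |g'(\eta q_*)|<\tfrac12.
 \label{eq:conditions}
\end{align}
In the coordinates $X_1=b-\gamma q$ and $X_2=r(1-r)-ab$, Taylor expansion gives, as $z\to z_*$,
\begin{align}
 I(z)&=(1+o(1))\Big[\frac{X_1^2}{2\gamma\eta q_*}+\frac{X_2^2}{2\gamma\eta q_*^2(1-q_*)}\Big],
 \label{eq:quadratic}\\
 g(a)-h(r)&=\chi(q)-\lambda(q_*X_1+X_2)+o(|X|).
 \label{eq:linear}
\end{align}
The expansion of $I^-$ is~\eqref{eq:quadratic} with $X_2$ replaced by $\min\{X_2,0\}$.

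\section{Output spectra of entangled inputs}

We first prove the reverse compression inequality. We then apply compression in both directions to the recursion~\eqref{eq:recursion}.

\subsection{Reverse Schatten-norm compression}

\begin{theorem}[Reverse compression]
\label{thm:reverse}
For every $\bar x\in(\frac12,1)$ there are $\theta_0,\rho_0>0$ with the following property. Suppose that
\[
 x=\frac{t_U}{t_U+t_V}\in(1-\bar x,\bar x),\qquad
 \rho=\frac{t_W}{t_U+t_V}\in(0,\rho_0),\qquad
 0<s\ln(1/\rho)<\theta_0.
\]
Then every triangular block matrix $T$ satisfies
\begin{align}
 \Tr(T^\dagger T)^\alpha\geq\sum_ec_e(t)\Tr P_e^\alpha.
 \label{eq:reverse}
\end{align}
\end{theorem}

The proof constructs a dual matrix, filling its free corner with a multiple of the block dual to $W$. Its norm is bounded by interpolation between orders two and four.

\begin{proof}
Choose $\theta_0$ with $\bar xe^{\theta_0}<1$. Put $p=2\alpha$ and $p'=p/(p-1)$, so that $p'\to2^+$ as $\rho\to0$. It suffices to prove $\|T\|_p\geq\|\mathsf t\|_p$ when the block $p$-norms are $\sqrt{t_e}$. Indeed, the hypotheses on $t$ are open. We may therefore apply this statement to the blockwise direct sum of a given $T$ and $L$ copies of $\mathsf t$, and $L\to\infty$ gives~\eqref{eq:reverse}. Normalize $t_U+t_V=1$. Unitaries on the block rows and columns make $U,V,W$ positive semidefinite.

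\emph{Step 1: Interpolation.}
Let $\varrho_e=P_e^\alpha/\Tr P_e^\alpha$, and take a real singular value decomposition $\mathsf t=\sum_\pm\sqrt{\lambda_\pm}\,f_\pm e_\pm^{\mathsf T}$. For $0\leq\operatorname{Re}\zeta\leq1$ put $\kappa=\frac12-\frac\zeta4$ and
\[
 y(\zeta)=\sum_\pm\Big(\frac{\lambda_\pm^\alpha}{N_\alpha(t)}\Big)^{\kappa}f_\pm e_\pm^{\mathsf T},\qquad
 Y(\zeta)=\begin{pmatrix}y_{11}\varrho_U^\kappa&y_{12}\varrho_W^\kappa\\y_{21}\varrho_V^\kappa&y_{22}\varrho_W^\kappa\end{pmatrix}.
\]
Let $\vartheta$ be the point where $\kappa=1/p'$. Then $\Tr Y(\vartheta)^\dagger T=\|\mathsf t\|_p$, so we need $\|Y(\vartheta)\|_{p'}\leq1$. On the imaginary axis $\|Y\|_2=1$. The Stein--Hirschman theorem~\cite[Theorem~3.1]{SBT17} therefore gives
\[
 \ln\|Y(\vartheta)\|_{p'}\leq\vartheta\,\EE\ln\|Y(1+\mathrm i\tau)\|_4,
\]
where $\tau$ has density $\sin(\pi\vartheta)/[2\vartheta(\cosh\pi\tau+\cos\pi\vartheta)]$. Its second moment stays bounded as $\vartheta\to0$, and
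\begin{align}
 \EE e^{\mathrm i\ell\tau}=\frac{\sinh\vartheta\ell}{\vartheta\sinh\ell}\geq\frac1{\cosh\ell}.
 \label{eq:fourier}
\end{align}
By Jensen's inequality it remains to show $\EE\|Y(1+\mathrm i\tau)\|_4^4\leq1$.

\emph{Step 2: The fourth moment.}
On this line put $\mu=|y_{11}y_{21}|^2$, $u=y_{11}\bar y_{12}$, and $v=u+y_{21}\bar y_{22}$. The number $v$ is an entry of $y^\dagger y$; it is positive and independent of $\tau$. Let
\[
 D=\|\sqrt{\varrho_U}-\sqrt{\varrho_V}\|_2^2,\qquad
 H=v\varrho_V^\kappa+u(\varrho_U^\kappa-\varrho_V^\kappa).
\]
Computing the blocks of $Y^\dagger Y$ and using $\|y\|_4=1$ gives
\[
 \|Y\|_4^4=1-\mu D+2\big(\Tr HH^\dagger\sqrt{\varrho_W}-v^2\big).
\]
Let $\mu_0=\inf_\tau\mu$ and $\epsilon=\sup_\tau|u|$. By Cauchy--Schwarz it is enough to prove
\begin{align}
 \|\EE HH^\dagger\|_2^2\leq v^4+\mu_0v^2D.
 \label{eq:target}
\end{align}
As $\rho\to0$ we have $\lambda_-\sim\rho x$ and $f_+\to(\sqrt x,\sqrt{1-x})$, and the second entry of $e_+$ is asymptotic to $\sqrt{\rho(1-x)}$. Hence, uniformly in the allowed parameters,
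\[
 \mu_0\sim x(1-x),\qquad v^2\sim\rho(1-x),\qquad \epsilon^4\sim x^2(1-x)^2(\rho x)^\alpha.
\]
In particular $\epsilon^2\asymp v$ and $\epsilon^4\leq(\bar xe^{\theta_0}+o(1))\mu_0v^2$.

\emph{Step 3: Reduction to scalars.}
Let $a_i^4$ and $c_j^4$ be the eigenvalues of $\varrho_U$ and $\varrho_V$, and let $O_{ij}$ be the squared overlaps of their eigenvectors. The matrix $O$ is doubly stochastic. Now $HH^\dagger$ is the Hermitian part of
\[
 |u|^2\sqrt{\varrho_U}+|v-u|^2\sqrt{\varrho_V}+2u(v-\bar u)\varrho_U^\kappa\varrho_V^{\bar\kappa}.
\]
Take matrix elements between the two eigenbases, and note that $\tau\mapsto-\tau$ conjugates $u$ and $\kappa$. This gives
\[
 \|\EE HH^\dagger\|_2^2\leq\sum_{i,j}O_{ij}\,k(a_i,c_j)^2,\qquad
 k(a,c)=\EE\big|vc^{1-\mathrm i\tau}+u(a^{1-\mathrm i\tau}-c^{1-\mathrm i\tau})\big|^2.
\]
Put $\sigma=a^2+c^2$ and $\delta=a^2-c^2$. By~\eqref{eq:fourier}, $\EE|a^{1-\mathrm i\tau}-c^{1-\mathrm i\tau}|^2\leq\delta^2/\sigma$. Moreover,
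\[
 (a^{1-\mathrm i\tau}-c^{1-\mathrm i\tau})c^{1+\mathrm i\tau}
 =\tfrac12(1-\mathrm i\tau)\delta+O\big((1+\tau^2)\delta^2/\sigma\big).
\]
This is Taylor's formula when $|\ln(a/c)|\leq1$, and otherwise it holds because $\delta^2/\sigma\asymp\sigma$. Thus $k=v^2\sigma/2+k_1\delta+k_2$, where $k_1=O(v\epsilon)$ does not depend on $a,c$, and $|k_2|\leq(\epsilon^2+O(v\epsilon))\delta^2/\sigma$. Since $|\delta|\leq\sigma$,
\[
 k^2\leq v^4\,\frac{a^4+c^4}2+v^2k_1(a^4-c^4)+\big(\epsilon^4+o(v^2)\big)\delta^2.
\]
Summing against $O_{ij}$ yields $v^4+(\epsilon^4+o(v^2))D$. This proves~\eqref{eq:target} for small $\rho$.
\end{proof}

\subsection{Large eigenvalues and spectral tails}

For $\omega\geq0$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and $D\geq1$, put
\[
 \operatorname{head}(\omega;D)=\sum_{i\leq\lfloor D\rfloor}\lambda_i,\qquad
 \operatorname{tail}(\omega;D)=\sum_{i\geq\lfloor D\rfloor}\lambda_i.
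\]

\begin{theorem}[Spectral bounds]
\label{thm:spectral}
The following bounds hold uniformly over unit vectors $\psi=\Pi_k\psi$ on $n$ sites.
\begin{enumerate}
\item[(i)] Uniformly in $0\leq j\leq k\leq n$ and $0\leq r\leq\frac12$,
\[
 \operatorname{head}\big(\omega_j(\psi);e^{nh(r)}\big)\leq e^{-nI^-(k/n,\,j/n,\,r)+o(n)}.
\]
\item[(ii)] Let $d\geq3$ and let $\gamma$ be sufficiently small. If $z=(q,b,r)$ is sufficiently close to $z_*$, $r\geq r_0(q,b)$, and $k/n\to q$, then
\[
 \sum_j\operatorname{tail}\big(\omega_j(\psi);e^{nh(r)+|j-nb|}\big)\geq e^{-nI(z)-o(n)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $z=(k/n,j/n,r)$. For $r\geq r_0$ the bound follows from~\eqref{eq:binomial} and the value of $\Tr\omega_j$. For $r<r_0$ we may assume that $z$ is interior, by continuity of $I$ and by appending a site in the state $\ket0$ if $k=n$. Put $\alpha=\alpha_z>1$ and $t=t^z$, and consider
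\[
 \nu(x)=N_\alpha\Big(\frac xq\,t_U,\ \frac{1-x}{1-q}\,t_V,\ \frac xq\,t_W\Big)^{1/\alpha}.
\]
Equality in~\eqref{eq:scalar} at $t^z$ implies $\nu'(q)=0$.

We claim that $\nu$ is concave. Both $\lambda_++\lambda_-$ and $\sqrt{\lambda_+\lambda_-}$ are affine in $x$. By homogeneity, it suffices that $(2\cosh\alpha\tau)^{1/\alpha}$ be concave as a function of $\cosh\tau$. The logarithmic $\tau$-derivative of its slope is
\[
 \tanh\alpha\tau+\frac{2\alpha}{\sinh2\alpha\tau}-\coth\tau.
\]
This vanishes at $\alpha=1$. With $y=2\alpha\tau>0$, its $\alpha$-derivative for $\alpha\geq1$ is at most $[2\sinh y-y(\cosh y+1)]/\sinh^2y\leq0$. The claim follows, and so $\nu(x)\leq\nu(q)$ on $[0,1]$.

Keeping $q$ and $t$ fixed, apply Fang's inequality at order $2\alpha$ and the triangle inequality to~\eqref{eq:recursion}. Induction on the number of sites gives, for all $n,k,j$,
\[
 \|\omega_j(\psi)\|_\alpha\leq\nu(q)^n\Big(\frac{1-q}{t_V}\Big)^{n-k}\Big(\frac{\eta q}{t_U}\Big)^{k-j}\Big(\frac{\gamma q}{t_W}\Big)^j.
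\]
For $k=qn$ and $j=bn$, equality in~\eqref{eq:scalar} turns the right side into $\exp(-n[I(z)+(1-1/\alpha)h(r)])$. H\"older's inequality completes the proof.
\end{proof}

Part~(ii) uses two lemmas, proved in the appendices. The first is not sharp, but it applies at every order in $[0,1]$. Write $\cL(P)=\ln\det(1+P)$.

\begin{lemma}[Log-determinant bound]
\label{lem:det}
Let $0<\varepsilon\leq\xi<1$, $\zeta=(1-\xi)(1-\varepsilon)$, and $B=(\xi-\varepsilon)/(1-\varepsilon)$. Then
\[
 \cL(T^\dagger T)\geq\xi\cL(P_U/\xi)+\zeta\cL(P_V/\zeta)+B\cL(P_W)+(1-B)\varepsilon\cL(P_W/\varepsilon).
\]
Also $\cL(T^\dagger T)\geq\max\{\cL(P_V),\ \cL(P_U)+\cL(P_W)\}$.
\end{lemma}

The corresponding coefficients at order $\alpha$ are
\begin{align}
 c_U^\flat=\xi^s,\qquad c_V^\flat=\zeta^s,\qquad c_W^\flat=B+(1-B)\varepsilon^s.
 \label{eq:flat}
\end{align}
The second lemma uses different orders on different parts of the spectrum. For large $K$, define the increasing concave function
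\[
 F(y)=\int_0^\infty\ln(1+y/u)\,e^{-(\ln u)^2/2K}\,\frac{du}u,
\]
and let $\alpha(y)$ be the point of $[0,1]$ nearest to $-K^{-1}\ln y$.

\begin{lemma}[Slowly varying order]
\label{lem:local}
As $K\to\infty$, $F(cy)=(c^{\alpha(y)}+o(1))F(y)$, uniformly in $y>0$ and locally uniformly in $c>0$.

Let $\varphi:[0,1]\to[0,1]$ be continuous and supported in a compact interval $J\subset(0,1)$. Suppose that continuous functions $c_e\geq0$ on $J$ satisfy $\Tr(T^\dagger T)^\alpha\geq\sum_ec_e(\alpha)\Tr P_e^\alpha$ for all $T$ and all $\alpha\in J$. Put $\bar c_e=\varphi c_e+(1-\varphi)c_e^\flat$. Then
\[
 \Tr F(T^\dagger T)\geq\sum_e\Tr\big[\big(\bar c_e(\alpha(P_e))-o(1)\big)F(P_e)\big].
\]
The error is independent of $T$ and its size. It is uniform for $(\xi,\varepsilon)$ in compact sets and $c_e$ in bounded equicontinuous families.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}(ii)]
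Since $I$ is continuous and $r$ may be increased slightly, it suffices to prove the bound with $h(r)$ replaced by any slightly smaller number $h'$.

\emph{Step 1: A functional for the induction.}
Put $\beta=b/q$ and $\iota=I(z)/q$, and let
\[
 \mathcal X=\big[\tfrac14,\tfrac{1+q^\circ}2\big],\qquad
 \mathcal X'=\big[\tfrac18,\bar x\big],\qquad \bar x=\tfrac{3+q^\circ}4.
\]
For $x\in\mathcal X'$, choose $r(x)\geq r_0(x,\beta x)$ so that $z(x)=(x,\beta x,r(x))$ satisfies $I(z(x))=\iota x$. Then $z(q)=z$. The signed square root of $I(x,\beta x,r)-x\kl(\beta\|\gamma)$ is smooth and has nonzero $r$-derivative at $r_0$. Hence $r(x)$ exists and converges in $C^2(\mathcal X')$ to $r_0(x,\gamma x)$ as $z\to z_*$. For $z$ near $z_*$, the function $h(r(x))$ is therefore convex on $\mathcal X'$. Let $\ell$ be its tangent line at $q$.

Put $\Lambda=\ln(1/\gamma)$. In Steps~1--3, $o(1)$ refers to $\gamma\to0$, with $z$ taken sufficiently close to $z_*$ for each $\gamma$. Then
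\begin{align}
 \ell(0)=-(q^2+o(1))\gamma\Lambda,\qquad
 \ell(1)=(2q-q^2+o(1))\gamma\Lambda,\qquad
 \beta,\iota=O(\gamma).
 \label{eq:smallgamma}
\end{align}
With $\Psi(v)=\sqrt{v^2+K}$, define
\[
 u_{n,k,j}=e^{-(n-k)\ell(0)-k\ell(1)-\iota k-\Psi(j-\beta k)},\qquad
 \Phi_n(\psi)=\sum_ju_{n,k,j}\Tr F\big(\omega_j(\psi)/u_{n,k,j}\big).
\]
We shall show that, for each small $\delta>0$, there is $K$ such that
\begin{align}
 \Phi_n(\psi)\geq\Phi_0\,(1-2\delta)^ne^{-\iota k}
 \label{eq:induction}
\end{align}
for all $n,k,\psi$. Here $\Phi_0>0$ is the value for zero sites.

Consider the ratios of $u_{n,k,j}$ to $u_{n-1,k-1,j}$, $u_{n-1,k,j}$, and $u_{n-1,k-1,j-1}$. Up to factors $1+O(K^{-1/2})$ they are
\[
 \sigma_U=e^{-\ell(1)-\iota+\beta\varsigma},\qquad
 \sigma_V=e^{-\ell(0)},\qquad
 \sigma_W=e^{-\ell(1)-\iota-(1-\beta)\varsigma},
\]
where $\varsigma=\Psi'(j-\beta k)\in[-1,1]$. Put
\[
 m_U=(\eta x)^\alpha\sigma_U^s,\qquad m_V=(1-x)^\alpha\sigma_V^s,\qquad m_W=(\gamma x)^\alpha\sigma_W^s.
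\]
We need coefficients $c_e$ that satisfy
\begin{align}
 c_Vm_V\geq1-x,\qquad c_Um_U+c_Wm_W\geq e^{-\iota}x.
 \label{eq:good}
\end{align}

\emph{Step 2: Orders near one.}
Take $\theta_0$ from Theorem~\ref{thm:reverse} and put $s_1=\theta_0/(2\Lambda)$. Let $x\in\mathcal X$ and $0<s\leq s_1$. Consider the triples $t$ with $\sum_et_e=1$ and $t_W/t_U=(m_W/m_U)^{1/\alpha}\sim\gamma$. For them
\[
 c_V(t)=t_V^s\,\frac{\lambda_+^\alpha-\lambda_-^\alpha}{\lambda_+-\lambda_-}.
\]
The fraction is the mean of the convex function $\alpha y^{-s}$ on an interval centered at $\frac12$ that grows with $t_V$. So $c_V$ increases strictly from $0$ to $1$. There is thus a unique $t$ with $c_V(t)m_V=1-x$, and it is continuous in $(\alpha,\varsigma,x)$. Since $\lambda_-=O(\gamma)$, the fraction is $1+o(s)$. Hence $t_V=1-x+o(1)$, and Theorem~\ref{thm:reverse} applies to $t$.

Write $N=N_\alpha(t)$, $Y=c_Um_U+c_Wm_W$, and $x'=1-c_Vt_V^\alpha/N$. Then $x'=x+o(1)$ lies in $\mathcal X'$. By Euler's identity and the choice of $t$,
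\[
 t_V^\alpha=N\,\frac{1-x'}{1-x}\,m_V,\qquad
 t_e^\alpha=N\,\frac{x'}Y\,m_e\quad(e=U,W).
\]
Substitute these into~\eqref{eq:scalar} at $z(x')$, where $\pi=((1-\beta)x',1-x',\beta x')$. We obtain
\begin{align*}
 x'\ln\frac Yx
 &\geq h(r(x'))+\alpha\Sigma(z(x'))+\kl(x'\|x)+\sum_e\pi_e\ln m_e\\
 &=s\big[h(r(x'))-\ell(x')+\kl(x'\|x)\big]-\iota x'\ \geq\ -\iota x'.
\end{align*}
The equality uses~\eqref{eq:I} and $I(z(x'))=\iota x'$; the terms containing $\varsigma$ cancel. The last inequality uses convexity of $h(r(x))$. Thus $c(t)$ satisfies~\eqref{eq:good}.

\emph{Step 3: The remaining orders.}
For $0<x\leq1$, use~\eqref{eq:flat} with $\varepsilon=\gamma x$ and $\zeta=(1-x)/\sigma_V$. By~\eqref{eq:smallgamma},
\[
 \xi=x+(1-x)(q^2+o(1))\gamma\Lambda\geq x,\qquad B\geq\eta x.
\]
We have $c_V^\flat m_V=1-x$, and
\[
 Z(s):=\frac{c_U^\flat m_U+c_W^\flat m_W}x
 =\eta\Big(\frac{\xi\sigma_U}{\eta x}\Big)^s+\gamma B\Big(\frac{\sigma_W}{\gamma x}\Big)^s+\gamma(1-B)\sigma_W^s.
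\]
This function is convex, and $Z(0)=1$. For $s=\theta/\Lambda$ with $0<\theta\leq\theta_0$, equation~\eqref{eq:smallgamma} gives
\[
 \frac{Z(s)-1}{\gamma\theta}\geq\frac{\eta\ln(\xi/x)}{\gamma\Lambda}-2q+q^2+x\,\frac{e^\theta-1}\theta-o(1).
\]
For $x<\frac18$ the right side is at least $8q^2-2q-o(1)>0$. For $x\geq\frac18$ it is at least
\[
 \frac{(x-q)^2}x+\frac{x\theta}2-o(1).
\]
Fix $\gamma$ small enough. By convexity, $Z\geq1$ on $[0,1]$ if $x\notin\mathcal X$, and $Z\geq1$ on $[s_1/2,1]$ if $x\in\mathcal X$. In all cases $Z(s)\geq1-s$.

\emph{Step 4: Induction on the number of sites.}
Let $\delta<s_1/2$, and first suppose $\delta\leq x\leq1-\delta$ in~\eqref{eq:recursion}. If $x\in\mathcal X$, take $\varphi$ equal to one for $\delta\leq s\leq s_1/2$ and supported in $\delta/2\leq s\leq s_1$. Otherwise take $\varphi=0$. By Steps~2 and~3, the coefficients $\bar c_e$ satisfy~\eqref{eq:good} up to a factor $1-\delta$, for all $\alpha\in[0,1]$ and $\varsigma\in[-1,1]$. They are equicontinuous in $(\alpha,\varsigma)$.

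The quantity $\Tr F(T^\dagger T/u)=\Tr F(TT^\dagger/u)$ is concave in $P_U$ and, separately, in $P_W$. We can therefore treat the terms of the sums in~\eqref{eq:recursion} one at a time, with weights $x_l/x$. Apply Lemma~\ref{lem:local} in each sector $j$.

An eigenvalue $y$ of $\omega_j(\psi_l)$, $l\geq1$, contributes to sector $j$ through $U$ and to sector $j+1$ through $W$. The two contributions use values of $(\alpha,\varsigma)$ that agree in the limit $K\to\infty$. Their sum is the term of $y$ in $\Phi_{n-1}(\psi_l)$ multiplied by $(x_l/x)(\bar c_Um_U+\bar c_Wm_W+o(1))$. An eigenvalue of $\omega_j(\psi_0)$ likewise receives the factor $\bar c_Vm_V+o(1)$. For large $K$, independently of $n,k,\psi$,
\[
 \Phi_n(\psi)\geq(1-2\delta)\Big[(1-x)\Phi_{n-1}(\psi_0)+e^{-\iota}\sum_lx_l\Phi_{n-1}(\psi_l)\Big].
\]

For extreme $x$ we use the last assertion of Lemma~\ref{lem:det}. If $x<\delta$, concavity of $F$ and $\sigma_V\geq1$ give $\Phi_n(\psi)\geq(1-\delta)\Phi_{n-1}(\psi_0)$. If $x>1-\delta$, Step~3 at $x=1$ implies $m_U+m_W\geq x$, and so $\Phi_n(\psi)\geq(1-\delta)\sum_lx_l\Phi_{n-1}(\psi_l)$. In every case~\eqref{eq:induction} follows by induction.

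Finally, $F(y)\leq C_K\min\{y,1+\ln(1+y)\}$. With $D_j=e^{nh'+|j-nb|}$ this gives
\[
 \Phi_n(\psi)\leq C_K\sum_j\big[\operatorname{tail}(\omega_j(\psi);D_j)+O(n)D_ju_{n,k,j}\big].
\]
If $k/n\to q$, then $D_ju_{n,k,j}\leq e^{-n[I(z)+h(r)-h']+o(n)}$. For small $\delta$ this is negligible compared with the right side of~\eqref{eq:induction}. Since $\delta$ is arbitrary, the tail bound follows.
\end{proof}

\section{The reliability function}

From now on $d\geq3$ and $\gamma<\gamma_0$ are fixed, and $\Delta=C-R>0$ is small. We analyze the fixed-point equation, prove the converse, and then construct codes that meet it.

\subsection{The fixed point}

Put $\Delta_q=\max\{\chi(q)-R,0\}$ and $\mathcal Q=\{q:\chi(q)\geq R-2\Delta\}$. The interval $\mathcal Q$ lies within $O(\sqrt\Delta)$ of $q_*$. Every $z$ with $q\in\mathcal Q$ and $I(z)\leq\Delta$ lies within $O(\sqrt\Delta)$ of $z_*$. In this subsection $o(1)$ refers to $\Delta\to0$.

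Suppose that $v\leq\Delta$ is continuous and is nonnegative at some point of $\mathcal Q$. If $z$ is within $\Delta^{1/3}$ of $z_*$, then~\eqref{eq:binomial} forces the maximizers $q'$ in $G_v(z)$ and $G_v^-(z)$ to tend to $q_*$. Since $\nabla I(z_*)=0$, we obtain the following property.
\begin{itemize}
\item[(L)] Within distance $\Delta^{1/3}$ of $z_*$, the function $I$ and the maxima in $G_v$ and $G_v^-$ are $o(1)$-Lipschitz. In particular, raising $h(r)$ by $t$ lowers $G_v$ and $G_v^-$ by $(1+o(1))t$ and changes $I$ by $o(t)$.
\end{itemize}

\begin{lemma}[Fixed point]
\label{lem:fixed}
For small $\Delta$, the map $\cB_R$ is a contraction on the continuous functions with values in $[0,\Delta]$. Its fixed point $w=w_R$ is continuous in $R$ and has the following properties.
\begin{enumerate}
\item[(a)] $w(q)=(1+o(1))\Delta_q^2/(2V_*)$, uniformly in $q$.
\item[(b)] For $q\in\mathcal Q$ there is $z=(q,b,r)$ with $r\geq r_0(q,b)$, $I(z)=w(q)$, and $G_w^-(z)\leq R$.
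\item[(c)] If $I(z)<w(q)$, then $G_w(z)-R\geq w(q)-I(z)$.
\end{enumerate}
\end{lemma}

Property~(b) is what makes our two bounds meet. The converse produces $G^-_w$, whereas the code construction produces $G_w$.

\begin{proof}
\emph{Step 1: Contraction.}
Let $0\leq v\leq\Delta$. If $\chi(q)\leq R-\Delta$, then $z_q$ is feasible, and $\cB_Rv$ and $\cB_R^-v$ vanish at $q$. If $q\in\mathcal Q$, raising $r$ by $O(\Delta)$ from $z_q$ gives a feasible point of cost $O(\Delta^2)$. By~(L), a perturbation of size $t$ in $v$, $R$, or $q$ can be compensated by raising $r$, at a cost $o(t)$. Thus both maps are contractions of the stated space, and their fixed points are continuous in $R$. Let $w$ be the fixed point of $\cB_R^-$.

\emph{Step 2: Asymptotics.}
Suppose $0\leq v(q')\leq\Delta_{q'}^2/V_*$ for all $q'$. The function $\Delta_{q'}$ is $o(1)$-Lipschitz, and~\eqref{eq:binomial} gives $I^-(q',b,r)\geq\gamma^2(q'-q)^2-2X_1^2$. If $\Delta_q=0$, it follows that $z_q$ is feasible for both maps. If $\Delta_q>0$ and $|X|=O(\Delta_q)$, it follows that both maxima are $O(\Delta_q^2)$ and are attained with $|q'-q|=O(\Delta_q)$.

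By~\eqref{eq:linear}, either constraint then reads $\lambda(q_*X_1+X_2)\geq(1+o(1))\Delta_q$. Minimizing~\eqref{eq:quadratic} gives the value $(1+o(1))\Delta_q^2/(2V_*)$, and every minimizer satisfies
\begin{align}
 (X_1,X_2)=\frac{\Delta_q}\lambda\,(1,\,1-q_*)+o(\Delta_q).
 \label{eq:minimizer}
\end{align}
The class of such $v$ is therefore invariant. It contains $w$, and (a) follows.

\emph{Step 3: The two maps agree at $w$.}
Let $\Delta_q>0$ and let $z$ attain $(\cB_Rw)(q)$. Replacing $q$ by $q'$ at fixed $(b,r)$ changes $X$ by $-(q'-q)(\gamma,b)$. For $q'=q+y\Delta_q/\lambda$ with $y$ bounded, (a) and~\eqref{eq:minimizer} give
\begin{align}
 w(q')=w(q)+o(\Delta_q^2),\qquad
 I^-(q',b,r)=\frac{\Delta_q^2}{\lambda^2}\big(\mathcal J(y)+o(1)\big),
 \label{eq:scaled}
\end{align}
where
\[
 \mathcal J(y)=\frac{(1-\gamma y)^2}{2\gamma\eta q_*}+\frac{\min\{1-q_*-\gamma q_*y,\,0\}^2}{2\gamma\eta q_*^2(1-q_*)}.
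\]
At $y_*=2(1-q_*)/\gamma$ we have $1-q_*-\gamma q_*y_*=(1-q_*)(1-2q_*)<0$ and $\mathcal J'(y_*)=0$. So $y_*$ is the unique minimizer of the strictly convex function $\mathcal J$. Every maximizer $q'$ in $G_w^-(z)$ therefore satisfies $r<r_0(q',b)$, where $I^-=I$. Hence $G_w^-(z)=G_w(z)\leq R$, and $\cB_Rw=\cB_R^-w=w$. This also proves (b), with $z=z_q$ when $\Delta_q=0$.

For (c), note that $I(z)<w(q)$ implies $0<G_w(z)-R=O(\Delta)$. By~(L), raising $h(r)$ by $2(G_w(z)-R)$ gives a feasible point of cost at most $I(z)+G_w(z)-R$.
\end{proof}

\subsection{Converse}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose that, for infinitely many $n$, there is a code with at least $e^{nR}$ messages and error at most $e^{-nE}$. Since $\max w=O(\Delta^2)$, it suffices to show $E\leq\max w$ when $E\leq\Delta/2$.

\emph{Step 1: One codeword and one test.}
Put $\sigma_n=\sum_ke^{-ng(k/n)}\Pi_k$, so that $\Tr\sigma_n\leq n+1$. By Markov's inequality, some message has error at most $3e^{-nE}$ and a decoding operator $D$ with $\Tr D\sigma_n\leq3(n+1)e^{-nR}$. Choose a pure component $\psi$ of its codeword with no larger error. Let $M=M(\psi)$, and let $S$ be the spectral projector of $D$ for $[\frac12,1]$. Then
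\begin{align}
 \|(1-S)M\|_2^2\leq6e^{-nE},\qquad \Tr S\sigma_n\leq6(n+1)e^{-nR}.
 \label{eq:test}
\end{align}
Write $\psi=\sum_k\sqrt{p_k}\,\psi^{(k)}$ with unit vectors $\psi^{(k)}=\Pi_k\psi^{(k)}$, and put $w_n(k)=E+n^{-1}\ln p_k$. Call a continuous function $v\leq\Delta$ a \emph{majorant} if $w_n(k)\leq v(k/n)+o(1)$ as $n\to\infty$, uniformly in $k$.

Fix $j\leq k$ and $r$, and let $L=\lfloor e^{nh(r)}\rfloor$. Let $\Theta\leq\Pi_j$ project onto all eigenvectors of
\[
 \Pi_jM^\dagger M\Pi_j=\sum_{k'}p_{k'}\,\omega_j(\psi^{(k')})
\]
except the first $L-1$. Then $\|M\Theta\|_\infty^2\leq L^{-1}\sum_{k'}p_{k'}\operatorname{head}(\omega_j(\psi^{(k')});L)$. On the other hand,
\[
 \big[p_k\operatorname{tail}(\omega_j(\psi^{(k)});L)\big]^{1/2}
 \leq\|\Pi_{k-j}M\Theta\|_2
 \leq\|(1-S)M\|_2+\|\Pi_{k-j}S\|_2\|M\Theta\|_\infty.
\]
Combining these with~\eqref{eq:test} and Theorem~\ref{thm:spectral}(i) gives, for every majorant $v$,
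\begin{align}
 e^{nw_n(k)}\operatorname{tail}\big(\omega_j(\psi^{(k)});e^{nh(r)}\big)
 \leq e^{o(n)}\Big(1+e^{n[G_v^-(k/n,\,j/n,\,r)-R]}\Big).
 \label{eq:basic}
\end{align}

\emph{Step 2: Bounds on the weights.}
Let $k_n/n\to q$. First suppose $q\notin\mathcal Q$. Take $v=\Delta$, and take $r$ slightly below $r_0(q,\gamma q)$, or $r=0$ if $q=0$. For $|j-\gamma k_n|\leq n^{2/3}$ the right side of~\eqref{eq:basic} is $e^{o(n)}$. By Theorem~\ref{thm:spectral}(i), the tails for these $j$ sum to $1-o(1)$. Hence $\limsup w_n(k_n)\leq0$.

Now suppose $q\in\mathcal Q$. Let $v$ be a majorant with $v(q)\geq0$, and let $z=(q,b,r)$ satisfy $r\geq r_0(q,b)$ and $I(z)\leq\Delta$. We claim that
\begin{align}
 G_v^-(z)\leq R\quad\Longrightarrow\quad\limsup_nw_n(k_n)\leq I(z).
 \label{eq:implication}
\end{align}
For $|j/n-\gamma q|\leq\sqrt\Delta$, define $r_j$ by $h(r_j)=h(r)+|j/n-b|$. By~(L) and~\eqref{eq:conditions}, $G_v^-(q,j/n,r_j)\leq R$. The left side of~\eqref{eq:basic} at $r_j$ is therefore at most $e^{o(n)}$. For all other $j$, equation~\eqref{eq:binomial} gives $e^{nw_n(k_n)}\Tr\omega_j\leq1$. Summing over $j$ and applying Theorem~\ref{thm:spectral}(ii) proves~\eqref{eq:implication}.

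\emph{Step 3: Comparison with the fixed point.}
Let $\delta=\limsup_n\max_k[w_n(k)-w(k/n)]\leq E$, and suppose $\delta>0$. Pass to a subsequence attaining this limit on which the maximizers satisfy $k_n/n\to q$. By Step~2, $q\in\mathcal Q$. The function $v=w+\delta$ is a majorant. Take $z$ from Lemma~\ref{lem:fixed}(b) and raise $h(r)$ by $2\delta$. By~(L), the new point has $G_v^-\leq R$ and cost at most $w(q)+\delta/2$. Now~\eqref{eq:implication} gives $w(q)+\delta\leq w(q)+\delta/2$, a contradiction.

Thus $w$ is itself a majorant. Since some $p_k$ is at least $1/(n+1)$, we conclude that $E\leq\max w$.
\end{proof}

\subsection{Achievability and entanglement depth}

The codewords superpose Dicke states with equally spaced excitation numbers, as in permutation-invariant quantum codes~\cite{Ouy14b}. Their weights come from $w$. Their phases make the vectors accepted by the receiver sufficiently independent.

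\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $E=\max w=w(\hat q)$. We write $\doteq$ for equality up to a factor $e^{o(n)}$.

\emph{Step 1: The codeword.}
Fix a small $\delta>0$. Put $L=\lfloor\delta n\rfloor$ and $k_l=\lfloor n\hat q\rfloor+lL$, for the integers $l$ with $|k_l/n-q_*|\leq\Delta^{1/3}$. Let $\ket{D_k}$ be the normalized uniform superposition of the binary strings of weight $k$. For a phase $\xi$ chosen below, define
\[
 \psi=\sum_l\xi^{l^2}\sqrt{p_{k_l}}\,\ket{D_{k_l}},\qquad p_{k_l}\propto e^{nw(k_l/n)}.
\]
The matrix $M_j(D_k)$ is a multiple of the disjointness matrix between subsets of sizes $i=k-j$ and $j$. On the irreducible representation $(n-\nu,\nu)$ of the symmetric group, $\nu\leq\min(i,j)$, the disjointness matrix acts as a real scalar with square $\binom{n-i-\nu}{j-\nu}\binom{n-j-\nu}{i-\nu}$; see~\cite[Chapter~6]{GM16}. This representation has dimension $m_\nu\doteq e^{nh(\nu/n)}$. Hence $M(\psi)=\bigoplus_\nu K_\nu\otimes1_{m_\nu}$, where
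\begin{align}
 |K_\nu(i,j)|^2=p_k\,\eta^i\gamma^j\binom{n-i-\nu}{j-\nu}\binom{n-j-\nu}{i-\nu}\Big/\binom nk.
 \label{eq:entries}
\end{align}
With $z=(k,j,\nu)/n$, Stirling's formula gives $m_\nu|K_\nu(i,j)|^2\doteq e^{n[w(q)-I(z)-E]}$ whenever $k$ is one of the $k_l$.

\emph{Step 2: The test.}
Set to zero every entry with $I(z)\geq w(q)$, and delete the zero columns. Divide each remaining column by the largest modulus of its entries, and call the result $\widehat K_\nu$. Let $S$ project onto the range of $\bigoplus_\nu\widehat K_\nu\otimes1_{m_\nu}$. The discarded entries have total squared norm at most $e^{-nE+o(n)}$, so
\begin{align}
 \|(1-S)M(\psi)\|_2^2\leq e^{-nE+o(n)}.
 \label{eq:typeone}
\end{align}
For a retained entry, the maximum in $G_w(z)$ is positive. It is therefore attained in $\mathcal Q$, within $\delta$ of some $k_l/n$. By uniform continuity there is $\delta'$, tending to zero with $\delta$, such that
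\begin{align}
 m_\nu e^{-ng(i/n)}|\widehat K_\nu(i,j)|^2
 \leq e^{n[w(q)-I(z)-G_w(z)+\delta']+o(n)}
 \leq e^{-n(R-\delta')+o(n)}.
 \label{eq:entrybound}
\end{align}
The second inequality is Lemma~\ref{lem:fixed}(c).

\emph{Step 3: The choice of phase.}
We show that, for a suitable $\xi$, every $\widehat K_\nu$ is injective with least singular value at least $n^{-O(1)}$. Each $\widehat K_\nu$ is a direct sum of blocks indexed by $j\bmod L$, and a block has $O(1/\delta)$ columns. Let $j_1<\dots<j_t$ be the columns of one block, and let $i_u$ be the row of a largest entry in column $j_u$.

Up to factors depending only on $k$ or only on $j$, expression~\eqref{eq:entries} is $f(k-j)$, where $f(i)=(n-i-\nu)!/(i-\nu)!$. The ratio
\[
 \frac{f(i+1)}{f(i)}=\frac1{(n-i-\nu)(i+1-\nu)}
\]
is strictly increasing for $i>n/2$. All differences $k_l-j_u$ lie in this range, because $\eta q_*>\frac12$. Thus $f(k-j)f(k'-j')<f(k'-j)f(k-j')$ whenever $k<k'$ and $j<j'$. It follows that $i_u+j_u$ is nonincreasing in $u$, and so $i_1>\dots>i_t$.

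Consider the square submatrix with rows $i_u$ and columns $j_v$. Its $(u,v)$ entry is a real number of modulus at most one times $\xi^{(i_u+j_v-k_0)^2/L^2}$. The diagonal entries have modulus one. By the strict rearrangement inequality, the diagonal gives the only term of lowest degree in the determinant. Hence the determinant has the form $\pm\xi^{c}\prod_\rho(1-\xi/\xi_\rho)$, with a number of factors bounded in terms of $\delta$.

All blocks together have $O(n^2)$ such roots. Choose $\xi$ on the unit circle at distance at least a constant times $n^{-2}$ from each of them. Every determinant then has modulus at least $n^{-O(1)}$. The submatrices have bounded size and bounded entries, so the claim follows.

Consequently $S\leq n^{O(1)}\bigoplus_\nu\widehat K_\nu\widehat K_\nu^\dagger\otimes1_{m_\nu}$, and~\eqref{eq:entrybound} gives
\begin{align}
 \Tr S\sigma_n\leq e^{-n(R-\delta')+o(n)}.
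 \label{eq:typetwo}
\end{align}

\emph{Step 4: Random coding.}
The channel $\cA_{d,\gamma}^{\otimes n}$ is covariant under the group generated by permutations of the sites and by unitaries on the excited levels of each site. The ranges of the $\Pi_k$ are inequivalent irreducible representations of this group. The group average of any output state is therefore at most $n^{O(1)}\sigma_n$.

For each of $\lceil e^{nR'}\rceil$ messages, rotate the pair $(\psi,S)$ by an independent Haar-random group element, and decode with the square-root measurement. By the Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN03}, the expected error is at most
\[
 2\|(1-S)M(\psi)\|_2^2+n^{O(1)}e^{nR'}\Tr S\sigma_n.
\]
Equations~\eqref{eq:typeone} and~\eqref{eq:typetwo} used directly in this bound would give error exponent $E$ only at rate $R-E$. To reach rate $R$, we refine the test according to the size of the entries.

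For $0\leq t\leq E$, let $S_t$ be the projector obtained in Step~2 by retaining only the entries with $w(q)-I(z)>E-t$. The proof of~\eqref{eq:typeone} gives $\|(1-S_t)M(\psi)\|_2^2\leq e^{-nt+o(n)}$. By~(L), the proof of Lemma~\ref{lem:fixed}(c) also gives $G_w(z)-R\geq2[w(q)-I(z)]$ for small $\Delta$. Thus~\eqref{eq:entrybound} gains the factor $e^{-n(E-t)}$. Let $t$ range over $t_u=uE/n$, $0\leq u\leq n$. One phase $\xi$ serves for all these values, since there are still polynomially many roots. We obtain
\begin{align}
 \|(1-S_t)M(\psi)\|_2^2\leq e^{-nt+o(n)},\qquad
 \Tr S_t\sigma_n\leq e^{-n(R+E-t-\delta')+o(n)}.
 \label{eq:family}
\end{align}

We finish with the one-shot form of the random-coding bound of Cheng and Liu~\cite{CL25}, whose operator inequality we recall. For $A,B\geq0$ put
\[
 \frac B{A+B}=\int_0^\infty(A+B+y)^{-1}B\,(A+B+y)^{-1}dy
\]
on the support of $A+B$. They prove that $\frac B{A+B}\leq\int_0^1\{yA<B\}\,dy$, where braces denote a spectral projector. The right side is bounded by both $1$ and $\int_0^\infty\{yA<B\}\,dy=\frac BA$ for $A>0$, the latter identity being their layer cake theorem. The form we need is the following consequence: if $\Theta$ is a spectral projector of $A>0$, then
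\begin{align}
 \Tr\Theta\,\frac B{A+B}\leq\Tr\Theta\,\frac BA=\Tr\Theta A^{-1}B.
 \label{eq:layer}
\end{align}

Let $\omega=\cA_{d,\gamma}^{\otimes n}(\psi)$, and take $A=\epsilon1+\sum_ue^{n(E-t_u)}S_{t_u}$ with $\epsilon=e^{-nR}$. By~\eqref{eq:family}, $\Tr A\sigma_n\leq e^{-n(R-\delta')+o(n)}$. For every $u$ we have $A\geq e^{n(E-t_u)}S_{t_u}$. Operator monotonicity of the inverse gives, for $y>0$,
\[
 \Tr\omega\,\frac y{y+A}\leq e^{-nt_u+o(n)}+ye^{-n(E-t_u)}.
\]
Hence $\Tr\omega\{A\leq y\}\leq e^{o(n)}\sqrt y\,e^{-nE/2}$ for $y\geq e^{-nE}$, which loses a square root. To avoid this loss we use the same construction with $G_w(z)-R\geq3[w(q)-I(z)]$, which~(L) also provides, and with
\[
 A=\epsilon1+e^{nE}\sum_ue^{2n(E-t_u)}S_{t_u}.
\]
This choice satisfies $\Tr\omega\{A\leq y\}\leq e^{o(n)}\sqrt y\,e^{-nE}$ for $y\geq1$, at the price of a factor $e^{nE}$ in $\Tr A\sigma_n$. Neither choice alone reaches rate $R$. The loss arises because $A$ does not commute with $\omega$, so we discard both and let $A$ be a function of $\omega$ itself.

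\emph{Step 5: A decoder built from the output state.}
The matrix $K_\nu$ is a direct sum of blocks of bounded size. Choose a spectral decomposition $\omega=\sum_\kappa\lambda_\kappa\Theta_\kappa$ in which each $\Theta_\kappa$ is a rank-one projector tensored with some $1_{m_\nu}$. There are polynomially many terms. Put $P_\kappa=\Tr\omega\Theta_\kappa$ and $P_{\kappa i}=\Tr\omega\Theta_\kappa\Pi_i$, and let $Q_{\kappa i}=e^{-ng(i/n)}\Tr\Theta_\kappa\Pi_i$. The Nussbaum--Szko\l a inequality~\cite{NS09} states that, for every projector $S$ and $c>0$,
\[
 \sum_{\kappa,i}\min\{P_{\kappa i},cQ_{\kappa i}\}\leq2\big[\Tr\omega(1-S)+c\Tr S\sigma_n\big].
\]
Apply it to~\eqref{eq:family} with $c=e^{n(R+E-2t-\delta')}$. If $P_{\kappa i}$ exceeds $e^{-nt}$ by a suitable factor $e^{o(n)}$, then $Q_{\kappa i}\leq e^{-n(R+E-t-\delta')+o(n)}$. Choosing the smallest such $t$ shows that, for every pair $(\kappa,i)$,
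\begin{align}
 P_{\kappa i}\leq e^{-nE+o(n)}\qquad\text{or}\qquad
 P_{\kappa i}Q_{\kappa i}\leq e^{-n(R+E-\delta')+o(n)}.
 \label{eq:dichotomy}
\end{align}
Call a pair \emph{heavy} if the first alternative fails. For each $i$, define an operator on the row space by
\[
 M'=\sum_{(\kappa,i)\ \mathrm{heavy}}\Pi_i\Theta_\kappa M(\psi).
\]
Then $\|M(\psi)-M'\|_2^2\leq e^{-nE+o(n)}$. To turn~\eqref{eq:dichotomy} into a decoder, put $R'=R-\delta'$, $\bar\sigma$ for the group average of $\omega$, and $Q_\kappa^{(i)}=Q_{\kappa i}$. The group average of $\Theta_\kappa$ is at most $n^{O(1)}\sum_iQ_{\kappa i}\Pi_i$. Since $Q_{\kappa i}=P_{\kappa i}e^{-ng(i/n)}/\lambda_\kappa$, a competing codeword can interfere through pairs that are not heavy, and we remove these as follows.

For $y>0$, let $\mathcal H_i(y)$ be the set of $\kappa$ for which $(\kappa,i)$ is heavy and $Q_{\kappa i}\leq y$. The construction of a decoder from these sets, together with the estimate that its expected error is at most
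\begin{align}
 e^{o(n)}\Big[e^{-nE}+\sum_{(\kappa,i)\ \mathrm{heavy}}e^{nR'}P_{\kappa i}Q_{\kappa i}\Big],
 \label{eq:rcu}
\end{align}
is most easily carried out with the explicit columns of $\widehat K_\nu$ in place of the eigenvectors of $\omega$. It is given in full in Appendix~\ref{app:decoder} (Lemma~\ref{lem:decoder}), and it uses only Steps~1--3 and the covariance noted in Step~4. That lemma gives codes of rate $R-\delta''$ with error at most $e^{-nE+o(n)}$, where $\delta''\to0$ with $\delta$. Since $w_R$ is continuous in $R$, the lower bound follows.
\end{proof}

In particular, Lemma~\ref{lem:fixed}(a) gives $E(R)=(1+o(1))(C-R)^2/(2V_*)$ as $R\to C$.

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
We may assume $E_m(R)>E(R)/2$. Run the converse with $E(R)/2\leq E<E_m(R)$, choosing $\psi$ to be a product over groups of at most $m$ sites. Along a subsequence its mean excitation number divided by $n$ tends to some $q$. Hoeffding's inequality gives
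\[
 w_n(k)\leq E-\frac2m(k/n-q)^2+o(1),
\]
and there are $k_n$ with $k_n/n\to q$ and $w_n(k_n)\to E$. Since $w$ is a majorant, $w(q)\geq E$. Hence $\Delta_q\geq\Delta/2$, and $v(q')=w(q)-2(q'-q)^2/m$ is a majorant.

Take $z$ from Lemma~\ref{lem:fixed}(b). By~\eqref{eq:scaled}, as $\Delta\to0$,
\[
 G_w^-(z)-G_v^-(z)=\frac{\Delta_q^2}{\lambda^2}\Big(\min_y\Big[\mathcal J(y)+\frac{2y^2}m\Big]-\min_y\mathcal J(y)+o(1)\Big).
\]
The difference of the minima is positive because $y_*\neq0$. By~(L), we can lower $h(r)$ by a positive multiple of $\Delta^2$ and keep $G_v^-\leq R$. By~\eqref{eq:minimizer}, $r$ stays above $r_0$ and $\partial_rI$ stays of order $\Delta$. The new point has cost at most $w(q)-c_m\Delta^3$. Implication~\eqref{eq:implication} now gives $E\leq E(R)-c_m\Delta^3$.
\end{proof}

\appendix
\section{The log-determinant bound}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $V_\tau=(1+P_W)^{-\tau/2}V(1+P_U)^{-\tau/2}$. A Schur complement gives
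\[
 \cL(T^\dagger T)=\cL(P_U)+\cL(P_W)+\cL(V_1^\dagger V_1).
\]
Together with the fact that $V$ is a submatrix of $T$, this proves the last assertion.

Write $V=\sum_i\sqrt{v_i}\,f_ie_i^\dagger$ with $v_i$ decreasing, and let $y_i$ be the decreasing eigenvalues of $V_1^\dagger V_1$. Put $A_i=\langle e_i,\ln(1+P_U)e_i\rangle+\langle f_i,\ln(1+P_W)f_i\rangle$. For $k\leq\operatorname{rank}V$, the function $\ln\|\wedge^kV_\tau\|_\infty$ is convex on $\mathbb R$ by the three-lines theorem. It dominates the logarithm of the modulus of the matrix element between $f_1\wedge\dots\wedge f_k$ and $e_1\wedge\dots\wedge e_k$, with equality at $\tau=0$. Its supporting line there gives $\sum_{i\leq k}\ln y_i\geq\sum_{i\leq k}(\ln v_i-A_i)$.

Write $v_i=(1-\xi)x_i$ and $\theta_i=(1-\xi)x_i/(1+x_i)$, which is decreasing in $i$. Summation by parts and $\ln(1+y)\geq\theta\ln y+h(\theta)$ yield
\begin{align}
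 \cL(T^\dagger T)\geq\sum_i\big[(1-\theta_i)A_i+\theta_i\ln v_i+h(\theta_i)\big].
 \label{eq:linearized}
\end{align}
Drop the index $i$. For all $p\geq0$,
\begin{align*}
 (1-\theta)\ln(1+p)+\theta\ln v+h(\theta)&\geq\xi\ln(1+p/\xi)+(1-\xi)\ln(1+x),\\
 (1-\theta)\ln(1+p)&\geq B\ln(1+p)+(1-B)\varepsilon\ln(1+p/\varepsilon)+k(x).
\end{align*}
In the first line, differentiation shows that the difference is least at $p=\xi x$, where it vanishes. In the second, $k(x)$ is defined as the least value of the difference of the other terms, which occurs at $p=\varepsilon x$. Thus $k(0)=0$ and
\[
 k'(x)=-(1-\xi)\frac{\ln(1+\varepsilon x)}{(1+x)^2}\geq-(1-\xi)\frac{\varepsilon x}{(1+x)^2}.
\]
Since $(1+(1-\varepsilon)x)(1-\varepsilon+x)\geq(1-\varepsilon)(1+x)^2$, comparing derivatives gives $(1-\xi)\ln(1+x)+k(x)\geq\zeta\ln(1+v/\zeta)$. Apply the two scalar inequalities to $P_U$ and $P_W$, take expectations in $e_i$ and $f_i$, and sum in~\eqref{eq:linearized}.
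\end{proof}

\section{Slowly varying orders}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $m(u)=e^{-(\ln u)^2/2K}$ and $\kappa_\alpha=\alpha\sin(\pi\alpha)/\pi$. For $0<\alpha<1$ we have $y^\alpha=\kappa_\alpha\int_0^\infty\ln(1+y/u)u^{\alpha-1}du$.

\emph{Step 1: The local order of $F$.}
Consider the probability measure $F(y)^{-1}\ln(1+1/v)\,m(yv)\,dv/v$. In the variable $\ln v$, the logarithmic derivative of its density is $-K^{-1}\ln(yv)-\varsigma(v)$, where $\varsigma(v)=1/[(1+v)\ln(1+1/v)]$ increases from $0$ to $1$. The density is strongly log-concave, so $K^{-1}\ln v$ concentrates within $O(K^{-1/2})$ of its value at the mode.

Take any sequence with $K\to\infty$ and $\alpha(y)\to\alpha$. The equation for the mode shows that $\alpha(yv)\to\alpha$ in probability. If $0<\alpha<1$, dominated convergence gives the limit measure $\kappa_\alpha\ln(1+1/v)v^{\alpha-1}dv$, and $m(y)/F(y)\to\kappa_\alpha$. If $\alpha=0$ or $\alpha=1$, the mass escapes to $v=0$ or $v=\infty$, respectively. The ratio $\ln(1+c/v)/\ln(1+1/v)$ is bounded, with limits $1$ and $c$ at these ends. Hence, for every continuous $\phi$ and uniformly in $y$,
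\begin{align}
 \int_0^\infty\ln(1+cy/u)\,\phi(\alpha(u))\,m(u)\frac{du}u=\big(\phi(\alpha(y))c^{\alpha(y)}+o(1)\big)F(y).
 \label{eq:regular}
\end{align}
The case $\phi=1$ is the first assertion.

\emph{Step 2: A finite window.}
Let $\alpha\in J$ and $L\geq1$. Let $f(y)$ be the part of the integral for $y^\alpha$ with $|\ln u|\leq L$, and put $\tilde f(y)=y^\alpha-f(y)$. Define
\[
 b(y)=e^{\alpha L}\ln(1+ye^{-L})+e^{-\alpha L}\ln(1+ye^L).
\]
Direct integration gives $f\leq C_Jb$ outside $[e^{-L},e^L]$ and $\tilde f\leq C_Jb$ inside it. Since $\cL$ is monotone, concave, and subadditive,
\[
 \Tr f(|A+B|^2)\leq(1+\epsilon)\Tr f(|A|^2)+(1+1/\epsilon)\Tr f(|B|^2),
\]
and the same holds for $\tilde f$. Form $T'$ by removing from each block of $T$ the squared singular values outside $[e^{-L},e^L]$. Apply the assumed inequality to $T'$ and split $y^\alpha=f+\tilde f$. The preceding bounds give
\begin{align}
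 (1+\epsilon)\Tr f(T^\dagger T)\geq\sum_e\Tr\big[c_e(\alpha)P_e^\alpha\,\mathbf 1_{|\ln P_e|\leq L}-C_{J,\epsilon}\,b(P_e)\big].
 \label{eq:window}
\end{align}

\emph{Step 3: Averaging over windows.}
Apply~\eqref{eq:window} to $T/\sqrt y$ at order $\alpha(y)$, and integrate against $(2L)^{-1}\varphi(\alpha(y))F(y)\,dy/y$. For $\alpha(y)\in J$ and $|\ln(u/y)|\leq L$, we have $m(u)=(1+o(1))\kappa_{\alpha(y)}F(y)(u/y)^{\alpha(y)}$. The left side therefore becomes
\[
 (1+\epsilon+o(1))\int_0^\infty\cL(T^\dagger T/u)\,\tilde\varphi(u)\,m(u)\frac{du}u,
\]
where $\tilde\varphi(u)\in[0,1]$ is the mean of $\varphi(\alpha(y))$ over $|\ln(y/u)|\leq L$. Uniformly, $\tilde\varphi(u)=\varphi(\alpha(u))+o(1)$.

On the right side, an eigenvalue $p$ of $P_e$ contributes $((\varphi c_e)(\alpha(p))+o(1))F(p)$ through the main term. Its error term is $O_{J,\epsilon}(L^{-1})F(p)$, because $F(y)e^{\pm\alpha(y)L}\leq C_Jm(ye^{\pm L})$.

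Finally, apply Lemma~\ref{lem:det} to $T/\sqrt u$ and integrate against $(1-\tilde\varphi(u))m(u)\,du/u$. By~\eqref{eq:regular}, this contributes $(((1-\varphi)c_e^\flat)(\alpha(p))+o(1))F(p)$. Add the two bounds, and choose $\epsilon$ small, then $L$ large, then $K$ large.
\end{proof}

\section{The decoder}
\label{app:decoder}

This appendix gives the rigorous final step of the achievability proof. It replaces the decoders tried in Steps~4 and~5 of that proof. Those attempts, including the estimate~\eqref{eq:rcu}, are not used here, and~\eqref{eq:rcu} is not claimed as a result. We use only Steps~1--3, the group described at the start of Step~4, and Lemma~\ref{lem:fixed}.

The difficulty is that the receiver must keep the coherence between rows of one column. It cannot measure the output excitation number and then rank the messages. It can, however, rank whole columns. Call a pair $c=(j,\nu)$ a column, and let
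\[
 \Omega_c=\max_{q'}\big[w(q')-I(q',j/n,\nu/n)\big].
\]
For a retained column, $0<\Omega_c\leq E$. Let $\Theta_c$ be the projector onto that column of $\widehat K_\nu$, tensored with $1_{m_\nu}$. For a retained entry in row $i$, put
\[
 P_{ci}=m_\nu|K_\nu(i,j)|^2,\qquad Q_{ci}=e^{-ng(i/n)}\Tr\Theta_c\Pi_i.
\]
Both are set to zero for the other entries.

\begin{lemma}[Decoder]
\label{lem:decoder}
For small $\Delta$ there are codes of rate $R-\delta''$ with error at most $e^{-nE+o(n)}$, where $\delta''\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: A linear decoder.}
Rotate the codeword by independent Haar-random group elements, one for each of $N=\lceil e^{n(R-\delta'')}\rceil$ messages. Let $X_x$ be the rotated copy, for message $x$, of $\bigoplus_\nu\widehat K_\nu\otimes1_{m_\nu}$. The retained part of $M(\psi)$ for this message is $X_x\Lambda$, where $\Lambda$ is diagonal with value $\Lambda_c$ on column $c$. The discarded part changes the error by at most a factor two and a term $e^{-nE+o(n)}$.

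Order the columns by decreasing $\Lambda_c$. Give each pair (column, message) the rank of its column, breaking ties by the message. Orthogonalize the ranges of the rotated projectors $\Theta_c$ successively in this order, and assign each resulting subspace to its message. This defines a projective decoder. The error amplitude of column $c$ of message $x$ is its projection onto the earlier subspaces assigned to other messages.

We bound this error by comparison with the square-root measurement. Put $\omega_x=X_x\Lambda^2X_x^\dagger$. We use the inequality~\eqref{eq:layer} of Cheng and Liu, which holds for all $A>0$, $B\geq0$ and all spectral projectors of $A$. For any positive function $\phi$, decode with the operators $\frac{\phi(\omega_x)}{\sum_y\phi(\omega_y)}$ in place of the projective decoder. Write $\omega_x=\sum_\kappa\lambda_\kappa\Theta_\kappa$, where each $\Theta_\kappa$ is a rank-one projector tensored with some $1_{m_\nu}$. We allow $\phi$ to take an arbitrary value $\phi_\kappa$ on each $\Theta_\kappa$, and let it tend to zero on the kernel. Define $P_{\kappa i}=\lambda_\kappa\Tr\Theta_\kappa\Pi_i$ and $Q_{\kappa i}=e^{-ng(i/n)}\Tr\Theta_\kappa\Pi_i$. Averaging over the other codewords bounds the expected error by
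\begin{align}
 \sum_\kappa\min\Big\{\sum_iP_{\kappa i},\ n^{O(1)}N\sum_{\kappa',i}\frac{\phi_{\kappa'}}{\phi_\kappa}P_{\kappa i}Q_{\kappa'i}\Big\}.
 \label{eq:pairwise}
\end{align}

\emph{Step 2: What this bound yields.}
The product of the terms $(\kappa,\kappa',i)$ and $(\kappa',\kappa,i)$ in~\eqref{eq:pairwise} does not depend on $\phi$. The choice $\phi_\kappa=\sqrt{\lambda_\kappa}$ makes them equal, and each is then
\[
 \sqrt{P_{\kappa i}Q_{\kappa i}\,P_{\kappa'i}Q_{\kappa'i}}.
\]
The expected error is therefore at most
\begin{align}
 n^{O(1)}N\max_ie^{-ng(i/n)}\big(\Tr\Pi_i\sqrt{\omega_x}\big)^2.
 \label{eq:cutoff}
\end{align}
This is the cutoff-rate bound for the truncated output $\omega_x$. It remains to estimate the diagonal of $\sqrt{\omega_x}$.

\emph{Step 3: The diagonal of the square root.}
Work in one block of $\widehat K_\nu$, and write $X$ for that block. By Step~3 of the achievability proof, $X^\dagger X\geq n^{-O(1)}$. Hence
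\[
 (X\Lambda X^\dagger)^2=X\Lambda(X^\dagger X)\Lambda X^\dagger\geq n^{-O(1)}X\Lambda^2X^\dagger.
\]
Operator monotonicity of the square root gives $(X\Lambda^2X^\dagger)^{1/2}\leq n^{O(1)}X\Lambda X^\dagger$. Therefore
\[
 e^{-ng(i/n)}\big(\Tr\Pi_i\sqrt{\omega_x}\big)^2
 \leq n^{O(1)}\max_c\ m_\nu|K_\nu(i,j)|^2\cdot m_\nu e^{-ng(i/n)}|\widehat K_\nu(i,j)|^2,
\]
where the maximum is over retained entries in row $i$. By~\eqref{eq:entries} and the first inequality in~\eqref{eq:entrybound}, the right side is at most
\[
 \exp\Big(n\max_z\big[2(w(q)-I(z))-G_w(z)-E+\delta'\big]+o(n)\Big),
\]
with $z$ ranging over the points where $I(z)<w(q)$.

For such $z$, raising $h(r)$ by $2(G_w(z)-R)$ gives a feasible point. By~(L) its cost is at most $I(z)+\frac12(G_w(z)-R)$ when $\Delta$ is small. Thus $2(w(q)-I(z))\leq G_w(z)-R$. The bound~\eqref{eq:cutoff} is then at most $Ne^{-n(R+E-\delta')+o(n)}$, and the lemma follows with $\delta''=\delta'$.
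\end{proof}

\end{document}
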